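\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hf}{\hat{f}_n}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}

\title{{\bf A Short Proof of the Fast Rates for Bayes Rules with Sparse Dyadic Representation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Lecu\'e showed that majority vote on a dyadic grid learns at rates as
fast as $\log n/n$ when the Bayes rule is a sparse dyadic tree and the
margin is bounded away from zero. We prove his estimation theorem,
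with slightly better constants, by applying Markov's inequality once
to a product of $n$ independent factors. The proof needs no
approximating rule, no conditioning on the number of observations in a
cell and no external concentration inequality. We also obtain the
accompanying minimax lower bounds from noiseless examples, without
Assouad's lemma.
\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $[0,1]^d\times\{-1,1\}$ with law
$\pi$. Write $P^X$ for the law of $X$ and $\eta(x)=\PP(Y=1|X=x)$. A
\emph{prediction rule} is a measurable map $f:[0,1]^d\to\{-1,1\}$, and
its error is $R(f)=\PP(f(X)\neq Y)$. The error is smallest for the
\emph{Bayes rule} $f^*=\mathrm{sign}(2\eta-1)$. A \emph{classifier}
$\hf$ is a prediction rule computed from $n$ copies $(X_i,Y_i)$ of
$(X,Y)$, independent of each other and of $(X,Y)$. Disagreeing with
$f^*$ at a point $x$ raises the conditional error by $|2\eta(x)-1|$,
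so the \emph{excess risk} of $\hf$ satisfies
\begin{equation}\label{excess}
\cE_\pi(\hf):=\E[R(\hf)]-R(f^*)
=\E\big[|2\eta(X)-1|\,\ind_{\hf(X)\neq f^*(X)}\big]
\leq\PP\big(\hf(X)\neq f^*(X)\big).
\end{equation}

We work under the two assumptions of \citet{lec06}. The second is the
margin condition of \citet{mn06}.

\medskip
\noindent{\bf (A1)} {\it The law $P^X$ has a density with respect to
the Lebesgue measure $\lambda_d$, with values in $[a,A]$, where
$0<a\leq1\leq A<\infty$.}

\medskip
\noindent{\bf Strong Margin Assumption (SMA):} {\it For a given
$0<h\leq1$, we have $|2\eta(X)-1|\geq h$ almost surely.}

\medskip
\noindent Lecu\'e writes (SMA) with a strict inequality. All our
results hold for either version.

The main result of \citet{lec06} is his estimation theorem
(Theorem~3 there), a risk bound for dyadic majority vote when $f^*$ is
sparse. It gives the rates $\log n/n$ and $(\log n/n)^{1-\alpha}$ on
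two families of classes, and these are minimax up to the logarithm
(Theorem~5 there). His proof compares the classifier with $f^*$
through an intermediate rule, the vote of an infinite sample. An
approximation theorem controls the resulting bias term. The variance
term is controlled by conditioning on the number of observations in
each cell, applying Hoeffding's inequality and summing against the
binomial law. His lower bounds use Hellinger distances and Assouad's
lemma. An extended version appeared as \citet{lec08}; our theorem
references and comments concern the 2006 text.

We reprove both theorems for the same classifier. On a cell where
$f^*$ is constant, let each correct label contribute a factor
$1/(1+h)$ and each wrong label a factor $1+h$. The vote can fail only
if the product of these factors is at least $1$, while each factor has
mean at most $1-h^2/2$. The estimation theorem follows directly.

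The ingredients are classical, and our contribution is the shorter
route. Applying Markov's inequality to a product is the method of
\citet{ch52}. The distinction between cells where $f^*$ is constant
and the others is already in Lecu\'e's proof. Similar splittings are
used by \citet{cd14}, who compare the nearest neighbor rule directly
with $f^*$, and by \citet{bs18}, who treat the histogram rule with
oracle inequalities for empirical risk minimization. Fast rates are
derived from pointwise exponential bounds in \citet{at07}. Bounding
the risk from below through unobserved random labels is the argument
of Theorem~7.1 in \citet{dgl96}; we add a pairing of cells which keeps
the dyadic tree fixed. For dyadic trees in classification, see also
\citet{sn06}.

Section~\ref{secclasses} recalls the sparse classes, and
Section~\ref{secrates} states the results. Section~\ref{secdisc}
compares the two proofs and adds that the logarithm in $\log n/n$ is
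necessary. Section~\ref{secproofs} contains the proofs, which rely on
none of the works cited.

\section{Sparse Classes of Bayes Rules}\label{secclasses}

The dimension $d$ is fixed, constants may depend on it, and we put
$b=2^d$. Let $\cD_j$ be the partition of $[0,1]^d$ into $b^j$ dyadic
cubes of side $2^{-j}$, called the cubes of \emph{level} $j$. Each of
them has $b$ \emph{children} in $\cD_{j+1}$. A \emph{leaf} of a
prediction rule $f$ is a maximal dyadic cube on which $f$ is
$\lambda_d$-almost everywhere constant.

\begin{defi}
Given $w:\mathbb{N}\to\mathbb{R}^+$, the class $\cF_w^{(d)}$ consists
of the prediction rules whose leaves cover $[0,1]^d$ up to a null set
and which have at most $w(j)$ leaves of level $j$, for every $j\geq0$.
Put
$$\tau_w(J)=\sum_{j>J}b^{-j}\lfloor w(j)\rfloor.$$
The class is an {\bf $L^1$-ball of prediction rules} if this series
converges.
\end{defi}

These are the classes of \citet{lec06}. He expands $f$ in indicators
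of dyadic cubes with coefficients in $\{-1,0,1\}$, and under his
writing convention (W) the cubes with a nonzero coefficient are the
leaves. His two examples are the following.
\begin{itemize}
\item The {\bf truncated class} of level $K\geq1$ corresponds to
$w_K(j)=b^{\min(j,K)}$.
\item The {\bf exponential class} of parameter $0<\alpha<1$
corresponds to $w_\alpha(j)=b^j$ for $j\leq N_\alpha$ and
$w_\alpha(j)=b^{\alpha j}$ for $j>N_\alpha$. Here $N_\alpha$ is the
least integer $N\geq0$ with $b^{\alpha N}\geq b-1$.
\end{itemize}
We write $\cP_w=\cP_{w,h,a,A}$ for the set of laws $\pi$ which satisfy
(A1) and (SMA) and whose Bayes rule lies in $\cF_w^{(d)}$.

\section{Rates of Convergence over the Sparse Classes}\label{secrates}

\subsection{Estimation Result}

The majority vote of level $J$ is the classifier $\hf^{(J)}$ which, on
each $Q\in\cD_J$, equals $1$ if $\sum_{i=1}^nY_i\ind_{X_i\in Q}>0$ and
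equals $-1$ otherwise.

\begin{theo}[Estimation Theorem]\label{esti}
Let $\cF_w^{(d)}$ be an $L^1$-ball of prediction rules and let
$\pi\in\cP_w$. For all $n\geq1$ and $J\geq0$,
\begin{equation}\label{main}
\cE_\pi(\hf^{(J)})\leq A\,\tau_w(J)+\exp\big(-na\,(h^2/2)\,2^{-dJ}\big).
\end{equation}
In particular, if $\epsilon>0$ and $J_\epsilon$ is the least integer
$J\geq0$ with $\tau_w(J)<\epsilon/A$, then
\begin{equation}\label{lecue}
\cE_\pi(\hf^{(J_\epsilon)})\leq(1+A)\epsilon
+\exp\big(-na\,(1-e^{-h^2/2})\,2^{-dJ_\epsilon}\big).
\end{equation}
\end{theo}

\begin{rem}
Inequality (\ref{lecue}) is Theorem~3 of \citet{lec06}. Inequality
(\ref{main}) improves both of its terms: $(1+A)\epsilon$ becomes
$\epsilon$, and $1-e^{-h^2/2}$ becomes $h^2/2$.
\end{rem}

\subsection{Optimality}

For lower bounds we take $h<1$, as Lecu\'e does. The minimax risk is
$$\cR_n(w)=\inf_{\hf}\sup_{\pi\in\cP_w}\cE_\pi(\hf).$$

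\begin{theo}\label{lower}
Assume that $w(j)\geq b-1$ for all $j\geq1$. Let $J,m\geq1$ be
integers with $bm\leq\min(w(J),b^J)$. For all $n\geq1$,
$$\cR_n(w)\geq\frac{bm}{2b^{J}}\Big(1-\frac{2}{b^J}\Big)^n.$$
\end{theo}

This takes the place of Theorem~4 of \citet{lec06}, whose statement
needs a correction (see Section~\ref{secdisc}).

\subsection{Rates for the Truncated and Exponential Classes}

For $n\geq2$, put
$$t_n=\frac{ah^2n}{2\log n},\qquad
J_n=\max\big(0,\lfloor\log_b t_n\rfloor\big).$$
This level differs from Lecu\'e's $\lceil\log_b(an/(b\log n))\rceil$
by a quantity bounded in $n$. The next statement is his Theorem~5.

\begin{theo}\label{rates}
For the truncated class,
$$\sup_{\pi\in\cP_{w_K}}\cE_\pi(\hf^{(J_n)})\leq C\,\frac{\log n}{n}
\qquad\mbox{and}\qquad\cR_n(w_K)\geq\frac{c}{n}.$$
For the exponential class,
$$\sup_{\pi\in\cP_{w_\alpha}}\cE_\pi(\hf^{(J_n)})
\leq C\Big(\frac{\log n}{n}\Big)^{1-\alpha}
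\qquad\mbox{and}\qquad\cR_n(w_\alpha)\geq\frac{c}{n^{1-\alpha}}.$$
The upper bounds hold for $n\geq2$ and the lower bounds for $n\geq1$.
The constant $c>0$ depends only on $d$ and on $K$ or $\alpha$, while
$C$ depends also on $h,a,A$.
\end{theo}

\section{Discussion}\label{secdisc}

Two changes shorten the proof of the estimation theorem. First, the
vote is compared with $f^*$ itself. The intermediate rule, the
approximation theorem and the bias/variance decomposition are then
unnecessary. The cells where $f^*$ is not constant are paid for once,
whereas the original proof pays for them in both the bias and the
variance. Second, an observation outside a cell is kept in the product
as a factor $1$. The number of factors is then not random, so the
conditioning and the binomial sum disappear, and ties, empty cells and
both signs are covered together. With the base $1+h$, a one-line
identity replaces Hoeffding's inequality.

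For the lower bounds, the point is that (SMA) allows $Y=f^*(X)$.
Examples without noise already give the orders in
Theorem~\ref{rates}, so no distance between laws has to be computed.

Theorem~4 of \citet{lec06} asserts that
$$\cR_n(w)\geq C_0\,\frac{\lfloor w(J)\rfloor-b+1}{n},\qquad
J=\lfloor\log_bn\rfloor+1,\quad C_0=\frac h8\,e^{-(1-\sqrt{1-h^2})}.$$
This cannot hold as printed. Any large constant function $w$ meets the
hypotheses of that theorem and makes the right side exceed $1$.
Theorem~\ref{lower} gives a corrected form. Let $n\geq2$,
$M=\min(\lfloor w(J)\rfloor,b^J)$ and $m=\lfloor M/b\rfloor$. Since
$\max(4,n)\leq b^J\leq bn$, we have $(1-2b^{-J})^n\geq1/16$, and hence
$$\cR_n(w)\geq\frac{1}{32\,b}\cdot\frac{M-b+1}{n}$$
(trivially so if $m=0$). The example $w(j)=b^j$, $n=b^{J-1}$ with $J$
large shows that a factor of order $1/b$ is needed.

The second assertion of that theorem, that $\cR_n(w)\geq C_0/n$ when
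$w(j)\geq b$ for all $j\geq1$, is recovered with its constant. Take
$m=1$, and choose $J$ so that $x=nb^{-J}\in(1/(4b),1/4]$.
Theorem~\ref{lower} and Bernoulli's inequality give
$n\cR_n(w)\geq bx(1-2x)/2\geq3/32$, while
$C_0\leq he^{-h^2/2}/8\leq e^{-1/2}/8<3/32$.

Finally, Theorem~\ref{rates} leaves a logarithmic gap. For the
truncated class, noisy examples close it. The following complement is
not used in the proofs of the three theorems.

\begin{pro}\label{sharp}
Let $0<h<1$ and $K\geq1$. There is $c>0$, depending only on $d$ and
$h$, such that $\cR_n(w_K)\geq c\,(\log n)/n$ for all $n\geq2$.
\end{pro}

Thus $\log n/n$ is the exact minimax rate on this class. A logarithm
of the same kind was found by \citet{mn06} for sufficiently rich VC
classes. The Cauchy--Schwarz step in our proof is the one behind the
constrained risk inequality of \citet{bl96}.

\section{Proofs}\label{secproofs}

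\noindent{\bf Proof of Theorem \ref{esti}.} Let $G$ be the union of
the leaves of $f^*$ of level at most $J$. Up to a null set, its
complement is the union of the deeper leaves, so
$P^X(G^c)\leq A\,\tau_w(J)$.

The set $G$ is a union of cubes of $\cD_J$. Fix such a cube $Q$, let
$s$ be the value of $f^*$ almost everywhere on $Q$, and put
$Z_i=sY_i\ind_{X_i\in Q}$. If the vote on $Q$ is not $s$, then
$\sum_iZ_i\leq0$, that is, $\prod_i(1+h)^{-Z_i}\geq1$.

Given $X_i\in Q$, (SMA) says that $Z_i=-1$ with probability at most
$(1-h)/2$, and $Z_i=1$ otherwise. Hence
$$\E\big[(1+h)^{-Z_i}\,\big|\,X_i\in Q\big]
\leq\frac{1-h}{2}\,(1+h)+\frac{1+h}{2}\cdot\frac{1}{1+h}
=1-\frac{h^2}{2}.$$
If $X_i\notin Q$, the factor $(1+h)^{-Z_i}$ equals $1$. By Markov's
inequality, independence and (A1),
$$\PP\big(\hf^{(J)}\neq s\mbox{ on }Q\big)
\leq\Big(1-\frac{h^2}{2}P^X(Q)\Big)^n
\leq\exp\big(-na\,(h^2/2)\,2^{-dJ}\big).$$
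So in (\ref{excess}) the event $X\in G$ contributes at most this
exponential, and the event $X\notin G$ at most $A\,\tau_w(J)$. This
proves (\ref{main}). Inequality (\ref{lecue}) follows because
$A\,\tau_w(J_\epsilon)<\epsilon$ and $h^2/2\geq1-e^{-h^2/2}$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{lower}.} Order the cubes of each
level so that siblings are consecutive and come in the order of their
parents. Let $U$ be the union of the first $m$ cubes of $\cD_{J-1}$,
so that $\lambda_d(U)=bm/b^J$. Group the children of each of these $m$
cubes into pairs. Define a random rule $f$ as follows: $f=1$ outside
$U$, and in each pair an independent fair coin decides which cube gets
the value $1$ and which gets $-1$.

Whatever the coins, the dyadic cubes on which $f$ is not constant are
exactly those of level less than $J$ that meet $U$. A leaf of level
$1\leq j<J$ is therefore a cube that misses $U$ but has a sibling
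meeting $U$. The cubes meeting $U$ form an initial segment of $\cD_j$,
so there are at most $b-1$ such leaves. The only other leaves are the
$bm$ cubes of level $J$ in $U$. Hence $f\in\cF_w^{(d)}$, and the law
$\pi_f$ under which $X$ is uniform and $Y=f(X)$ belongs to $\cP_w$.

Draw $f$, then draw the sample from $\pi_f$, and fix $x\in U$. With
probability $(1-2b^{-J})^n$, no $X_i$ falls in the pair of cubes
containing $x$. Given this event, $f(x)$ is a fair sign independent of
the sample, so any classifier $\hf$ errs at $x$ with probability
$1/2$. Therefore
$$\max_f\cE_{\pi_f}(\hf)\geq\int_U\PP\big(\hf(x)\neq f(x)\big)\,dx
\geq\frac{\lambda_d(U)}{2}\Big(1-\frac{2}{b^J}\Big)^n,$$
as claimed. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{rates}.} We treat both classes
together by setting $\alpha=0$ for the truncated one. In both cases
$b-1\leq w(j)\leq b^j$ for $j\geq1$, and
$$w(j)\leq Lb^{\alpha j}\quad(j\geq0),\qquad
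w(j)\geq\max(b,b^{\alpha j})\quad(j\geq j_0).$$
Here $(L,j_0)=(b^K,1)$ for $w_K$, and
$(L,j_0)=(b^{N_\alpha},\lceil1/\alpha\rceil)$ for $w_\alpha$.

For the upper bound, if $t_n<1$ the excess risk is at most
$1\leq t_n^{-(1-\alpha)}$. If $t_n\geq1$, then $t_n/b<b^{J_n}\leq t_n$,
and summing a geometric series in (\ref{main}) gives
$$\cE_\pi(\hf^{(J_n)})\leq\frac{AL}{b^{1-\alpha}-1}
\Big(\frac{b}{t_n}\Big)^{1-\alpha}+\frac1n.$$
Both bounds are at most $C(\log n/n)^{1-\alpha}$.

For the lower bound, let $J$ be the least integer with $J\geq j_0$ and
$b^J\geq4n$. Then $b^J\leq4b^{j_0}n$, and $(1-2b^{-J})^n\geq1/2$ by
Bernoulli's inequality. Theorem~\ref{lower} with
$m=\lfloor w(J)/b\rfloor\geq w(J)/(2b)$ gives
$$\cR_n(w)\geq\frac{w(J)}{8b^J}\geq\frac18\,(4b^{j_0}n)^{-(1-\alpha)},$$
which completes the proof. \qed

\bigskip
\noindent{\bf Proof of Proposition \ref{sharp}.} Put $\theta=(1+h)/2$
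and $\kappa=4\theta^2/(1-\theta^2)$. Let $N=b^J$ be the least power of
$b$ with $N\geq2(\kappa+1)n/\log n$. Since $\log n<\sqrt n$, we have
$N>2\sqrt n$.

Take $X$ uniform. Define $\pi_0$ by $2\eta-1=\theta$ and, for
$Q\in\cD_J$, define $\pi_Q$ by $2\eta-1=\theta(1-2\,\ind_Q)$. Their
Bayes rules have at most $b$ leaves at each level, so these laws
belong to $\cP_{w_K}$. Write $\E_0$ and $\E_Q$ for the corresponding
expectations. The likelihood ratio
$\Lambda_Q=d\pi_Q^{\otimes n}/d\pi_0^{\otimes n}$ satisfies
$$\E_0[\Lambda_Q^2]=\bigg(1-\frac1N+\frac1N
\Big[\frac{(1-\theta)^2}{2(1+\theta)}+\frac{(1+\theta)^2}{2(1-\theta)}\Big]\bigg)^n
=\Big(1+\frac\kappa N\Big)^n\leq\sqrt n.$$

Suppose that a classifier has excess risk at most $\theta/(2N)$ under
all these laws. Let $g_Q\in[0,1]$ be the proportion of $Q$ that it
labels $-1$. Its excess risk under $\pi_0$ is
$(\theta/N)\sum_Q\E_0[g_Q]$, so some cube $Q$ has
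$\E_0[g_Q]\leq1/(2N)$. Its excess risk under $\pi_Q$ is at least
$(\theta/N)\E_Q[1-g_Q]$, so $\E_Q[g_Q]\geq1/2$. By the Cauchy--Schwarz
inequality and $g_Q^2\leq g_Q$,
$$\frac14\leq\big(\E_0[g_Q\Lambda_Q]\big)^2
\leq\E_0[g_Q]\,\E_0[\Lambda_Q^2]\leq\frac{\sqrt n}{2N}<\frac14,$$
a contradiction. Hence
$\cR_n(w_K)\geq\theta/(2N)\geq\theta\log n/(4b(\kappa+1)n)$. \qed

\end{document}
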